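\documentclass[11pt, letterpaper]{amsart}
\usepackage{amssymb,amsmath}
\DeclareMathOperator{\esssup}{esssup}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\ARL}{\mathrm{ARL}}
\newcommand{\F}{\mathcal{F}}

\title[One-shot Byzantine change detection]{The Optimal Delay of One-Shot Schemes for Byzantine Distributed Quickest Change Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a one-shot scheme for distributed change detection, each of $N$ sensors may send a single alarm to the fusion center during its lifetime. The second-alarm rule of Bayraktar and Lai is a scheme of this kind that tolerates a compromised sensor. We determine how far it can be improved. Suppose that at most $M$ sensors are compromised, where $1\le M<N/2$, that the average run length to false alarm must be at least $\gamma$, and that $N$ is at most a fixed power of $\gamma$. For Brownian signals with post-change drift $\mu$, the smallest Lorden delay of a one-shot scheme without feedback or shared randomness is
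\[
\frac{2}{\mu^2}\Bigg(\sqrt{\log\frac{\gamma N}{N-2M}}-\sqrt{\log\frac NM}\Bigg)_+^2+o(\log\gamma).
\]
Thus, when a fixed fraction of the sensors is compromised, the network is to first order no faster than one trusted sensor. If the center may broadcast and $M/N$ stays away from $1/2$, the faults have no first-order cost. Both results extend to discrete time when all R\'enyi divergences are finite. For Brownian signals and fixed $N$ and $M$, we find the optimal delay up to a bounded term, and show that the second alarm exceeds it by order $\sqrt{\log\gamma}$.
\end{abstract}

\maketitle

\section{Introduction}

A quickest change detection procedure watches data whose distribution changes at an unknown time. It should announce the change promptly and raise false alarms rarely. If the average run length (ARL) to false alarm must be at least $\gamma$, the best delay for a single stream is asymptotically $\log\gamma/I$, where $I$ is the Kullback--Leibler information per unit time \cite{Lorden}. A network of $N$ honest sensors can divide this delay by $N$, even with binary messages \cite{Mei}.

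Bayraktar and Lai \cite{BL} introduced the version in which a sensor may be controlled by an attacker, and proposed two schemes. In their second-alarm scheme, each sensor runs a CUSUM test and sends one bit, once; the fusion center stops at the second bit. Their group-wise scheme has a pre-log factor of order $1/N$, but needs the raw signals. For $M$ compromised sensors and fixed $N$, Fellouris, Bayraktar and Lai \cite{FBL} showed that the $(M+1)$-th alarm has asymptotic delay $\log\gamma/I$, and that rules with repeated transmissions attain $\log\gamma/((N-2M)I)$. Huang, Huang and Lin \cite{HHL} proved that the latter is optimal among all rules.

The second alarm belongs to the class of \emph{one-shot schemes}, in which no sensor transmits twice. Without an attacker, such schemes were studied by Hadjiliadis, Zhang and Poor \cite{HZP}, for changes that reach the sensors at different times, and by Banerjee and Fellouris \cite{BF}, who expanded the delay of ordered CUSUM alarms to second order. As far as we know, the best lower bound available for Byzantine one-shot schemes is the general one of \cite{HHL}, which leaves a gap of a factor $N-2M$. This leaves open a question suggested by the two schemes of \cite{BL}: can a one-shot scheme become faster as the network grows?

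We answer it under Lorden's criterion, for all $1\le M<N/2$ and all $N$ up to any fixed power of $\gamma$. The local rules and the fusion rule are arbitrary, and may use private randomness. To first order, the optimal delay is the time that \emph{one} sensor needs for a fixed-sample test with
\[
\text{size }\ \frac{N-2M}{\gamma N}\qquad\text{and power }\ \frac MN .
\]
For Brownian signals this is the formula in the abstract; see Theorems~\ref{thm:lower} and~\ref{thm:upper}. For discrete-time signals with finite R\'enyi divergences, see Theorem~\ref{thm:disc}. With $M=1$ and $N=\gamma^a$, $a\le1$, the Brownian delay is $(1-\sqrt a)^2$ times that of a single trusted sensor. With a fixed fraction of compromised sensors there is no gain. With $N=2M+1=\gamma^a$ the factor is $1+a$.

The two ratios come from two attacks. Once $N-2M$ honest sensors have spent their alarms by mistake, the reverse attack of \cite{HHL} leaves the center nothing to learn. This limits the size. If a true change sets off far fewer than $M$ sensors, the attacker can afford to imitate it many times in a row. This forces the power. The second attack is a multi-period form of Huber's observation \cite{Huber} that contamination neighborhoods of nearby laws overlap.

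We prove two further results. If the center may broadcast and $M/N$ stays away from $1/2$, random audits achieve, to first order, the optimal delay of a one-shot network with no faults (Theorem~\ref{thm:fb}). For Brownian signals and fixed $N$ and $M$, as in \cite{BL}, we find the optimal delay without feedback up to $O(1)$ (Theorem~\ref{thm:fixed}). There the second alarm is optimal to first order but not to second order.

Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:BM} and~\ref{sec:disc} treat the Brownian and the discrete-time models, and Section~\ref{sec:num} evaluates the formulas in examples.

\section{Problem Formulation}\label{sec:model}

There are $N$ sensors, at most $M\ge1$ of which are compromised, and $k=N-2M\geq 1$. The sensors observe independent signals that change at a common unknown time $\tau$. In the Brownian model, sensor $n$ observes
\[
\xi^{(n)}_t=\mu(t-\tau)^++W^{(n)}_t,\qquad \mu>0,
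\]
where $W^{(n)}$ is a standard Brownian motion. We put $I=\mu^2/2$ and $Z^{(n)}_t=\mu\xi^{(n)}_t-It$. In the discrete-time model, the observations are independent, with density $f_0$ up to time $\tau$ and $f_1$ afterwards. There $Z^{(n)}_t$ is the sum of the first $t$ log-likelihood ratios, and $I=D(f_1\|f_0)$.

A \emph{one-shot scheme} consists of local rules $T_1,\dots,T_N$ and a fusion rule $T$. Each sensor, and the center, has its own independent supply of fresh random coins. The alarm time $T_n\in[0,\infty]$ is a stopping time for the observations and coins of sensor $n$. The local rules may differ from one another and vary with time. The center sees the time and sender of each alarm, and $T$ is a stopping time for these alarms and the center's coins. A sensor that has alarmed is called \emph{spent}. Except where feedback is mentioned, the center sends nothing to the sensors.

The attacker knows the scheme and $\tau$. It selects a set $A$ of at most $M$ sensors in advance and decides when, if ever, each of them alarms. Its strategy $\mathfrak s$ may use the past observations and coins of all sensors, but not the coins of the center. Our lower bounds use only attacks that ignore the honest sensors, so they also hold against the weaker attacker of \cite{BL}. Let $\F_t$ contain everything that has happened up to time $t$. Following \cite{BL}, we put
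\[
d(T)=\sup_{\tau,A,\mathfrak s}\esssup E_{\tau,A,\mathfrak s}\big[(T-\tau)^+\mid\F_\tau\big],\qquad
\ARL(T)=\inf_{A,\mathfrak s}E_{\infty,A,\mathfrak s}[T].
\]
When the attack is clear or irrelevant we write $P_\tau$ and $E_\tau$. The quantity of interest is
\[
d^*(\gamma)=\inf\{d(T):\ \text{one-shot schemes with }\ARL(T)\ge\gamma\}.
\]

We fix $\kappa>0$, assume $N\le\gamma^\kappa$, and write
\[
h=\log\gamma,\qquad x=\log\frac NM,\qquad y=\log\frac{\gamma N}{k}.
\]
Thus $0<x\le\kappa h$ and $h\le y\le(\kappa+1)h$. All statements are for sufficiently large $\gamma$. Unless stated otherwise, constants $C$ and the constants in $O(\cdot)$ depend only on $\kappa$ and the signal model.

Consider randomized tests of ``pre-change'' against ``post-change'' that use the observations of one sensor over $w$ time units. Let $\beta_w(r)$ be the largest power of such a test with size at most $r$. The function $\beta_w$ is concave and nondecreasing on $[0,\infty)$, and $\beta_w(r)\ge\min(r,1)$. Put $\Lambda(s)=\log E_\infty\exp(sZ_1^{(1)})$, which equals $Is(s-1)$ in the Brownian model. H\"older's inequality gives
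\begin{equation}\label{eq:holder}
\beta_w(r)^s\le r^{s-1}e^{w\Lambda(s)},\qquad s>1.
\end{equation}
We also use the Chernoff bounds for a sum $X$ of independent indicators with mean $m$:
\begin{equation}\label{eq:chernoff}
P(X\le m/2)\le e^{-m/8},\qquad P(X\ge L)\le e^{-L/6}\quad\text{if }L\ge2m.
\end{equation}

\section{Continuous-time Brownian Motion Model}\label{sec:BM}

We begin with the lower bound and then give a scheme that attains it. After that we consider feedback and networks of fixed size.

\subsection{Impact of the Attacker on One-Shot Schemes}\label{sec:lower}

\begin{thm}\label{thm:lower}
For $1\le M<N/2$ and $N\le\gamma^\kappa$,
\[
d^*(\gamma)\ge\frac2{\mu^2}\big(\sqrt y-\sqrt x\big)_+^2-C\sqrt{h\log h}.
\]
\end{thm}

Fix a scheme with $\ARL(T)\ge\gamma$ and delay $d=d(T)$, and let $w=\lceil d\rceil+1$. We may assume $w\le Ch$, since otherwise there is nothing to prove. By Markov's inequality, under every attack,
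\begin{equation}\label{eq:markov}
P_\tau(T\le\tau+w\mid\F_\tau)\ge1-d/w\geq 1/w.
\end{equation}
The first lemma uses only the fact that the network has a finite supply of alarms.

\begin{lem}\label{lem:count}
Let $r>0$ satisfy $\beta_w(r)<1/(wN)$. Suppose that the compromised sensors, if any, alarm at fixed times. Then $E_\infty[(T-t)^+\mid\F_t]\le4w/r$ for every $t\ge0$.
\end{lem}

\begin{proof}
Fix $\tau$ and work on $\{T>\tau\}$. Let $U=(\tau,\tau+w]$, and let $G_\tau$ be the event that the center stops in $U$ or an honest sensor alarms in $U$. Condition on $\F_\tau$ and on the future coins of the center. This determines the time $T^\circ$ at which the center would stop if no further honest alarm arrived.

Let $r_n$ and $p_n$ be the conditional probabilities that honest sensor $n$ alarms in $U$, under $P_\infty$ and $P_\tau$ respectively. These events are conditionally independent, and $p_n\le\beta_w(r_n)$. Let $q$ and $q'$ be the corresponding conditional probabilities of $G_\tau$. We claim that
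\[
q'\le N\beta_w(2q/N).
\]
If $T^\circ\in U$ or $\sum r_n\ge1$, then $q\ge1/2$, and the right side is at least $1$. Otherwise $q=1-\prod(1-r_n)\ge\frac12\sum r_n$, while $q'\le\sum p_n\le N\beta_w(\sum r_n/N)$ by concavity. This proves the claim.

Averaging over the center's coins, and using Jensen's inequality and \eqref{eq:markov}, we get
\[
\frac1w\le N\beta_w\Big(\frac2NP_\infty(G_\tau\mid\F_\tau)\Big).
\]
Hence $P_\infty(G_\tau\mid\F_\tau)>Nr/2$ on $\{T>\tau\}$. Now take $\tau_j=t+jw$, $j\ge0$. At most $N+1\le2N$ of the events $G_{\tau_j}\cap\{T>\tau_j\}$ can occur. Therefore $\sum_jP_\infty(T>\tau_j\mid\F_t)\le4/r$, and the lemma follows.
\end{proof}

We record two consequences. With no attack and $t=0$, the lemma and $\ARL(T)\ge\gamma$ give
\begin{equation}\label{eq:noattack}
\beta_w(5w/\gamma)\ge1/(wN).
\end{equation}
Next, \eqref{eq:holder} with $s=2$ shows that $r=(2wN)^{-2}e^{-w\Lambda(2)}$ is admissible in the lemma. So, for attacks with fixed alarm times,
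\begin{equation}\label{eq:tail}
E_\infty[(T-t)^+\mid\F_t]\le K\,\mathbf 1_{\{T>t\}},\qquad K=16w^3N^2e^{w\Lambda(2)}.
\end{equation}
Note that $\log K\le Ch$. This bound prevents a very unlikely survival of an attack from supplying the whole ARL.

The next attack is the reverse attack of \cite{HHL}. Fix a set $A$ of $M$ sensors, and let them run their local rules on simulated observations that are post-change from time $0$. Let $\bar P_\infty$ be the law of the system when the other sensors are honest and there is no change. For a set $S\subset A^c$ of $k$ sensors, let $\bar P^S_\tau$ be the law obtained from $\bar P_\infty$ by letting the observations in $S$, and no others, change at time $\tau$. Under these laws, $\F_t$ is generated by the coins and by the data fed to the local rules up to time $t$. Put $t_0=\gamma/4$.

\begin{lem}\label{lem:reverse}
\emph{(a)} $\bar E_\infty T\ge\gamma$ and $\bar E^S_\tau[(T-\tau)^+\mid\F_\tau]\le d$.

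\emph{(b)} The honest local rules satisfy $\sum_{n=1}^NP_\infty(T_n\le t_0)\le4k+16\log K$.
\end{lem}

\begin{proof}
(a) The first claim is the ARL constraint. For the second, consider a true change at $\tau$ in which the $M$ sensors outside $A\cup S$ are compromised and run their rules on simulated pre-change data. Relative to this scenario, $\bar P_\tau^S$ has density $\exp(\sum_{n\in A}Z^{(n)}_\tau)$. The density is $\F_\tau$-measurable, so it does not affect conditional expectations given $\F_\tau$.

(b) Suppose not, and let $A$ consist of the $M$ sensors with the smallest values of $P_\infty(T_n\le t_0)$. Let $X$ count the sensors outside $A$ that alarm by time $t_0$. Under $\bar P_\infty$ its mean exceeds $2k+8\log K$, so $\bar P_\infty(X<k)\le1/K$ by \eqref{eq:chernoff}. Conditioning on the alarm times in $A$ and applying \eqref{eq:tail}, we obtain
\[
\bar E_\infty[(T-t_0)^+;X<k]\le1.
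\]
Split the event $\{X\ge k\}$ according to the set $S$ of the $k$ lowest-numbered sensors outside $A$ that are spent at $t_0$. Each piece lies in $\F_{t_0}$. On it, later observations in $S$ have no effect on the center, so $T$ has the same law under $\bar P_\infty$ as under $\bar P^S_{t_0}$. By (a),
\[
\bar E_\infty[(T-t_0)^+;X\ge k]\le d.
\]
Hence $\gamma\le\gamma/4+1+d$, which is false for large $\gamma$.
\end{proof}

The last attack imitates the network's response to a change in many intervals, one after another. Put $J=\lceil w\log K\rceil$.

\begin{lem}\label{lem:burst}
Let $U_j=(\tau_j,\tau_j+w]$, $j=1,\dots,J$, be disjoint subintervals of $[0,t_0]$ in increasing order. For the honest local rules put $p_{nj}=P_{\tau_j}(T_n\in U_j)$ and $r_{nj}=P_\infty(T_n\in U_j)$. If $M\ge6\log(wK)$, then $\sum_{n,j}(p_{nj}+r_{nj})>M/2$.
\end{lem}

\begin{proof}
Suppose not. Let $\pi_n^\tau$ be the law of $T_n$ on $[0,\infty]$ for a change at $\tau$, and define the measure
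\[
m_n=\pi_n^\infty+\sum_j\pi_n^{\tau_j}\big|_{U_j}+\Big(\sum_jr_{nj}\Big)\delta_\infty .
\]
Its mass is $1+a_n$, where $a_n=\sum_j(p_{nj}+r_{nj})$. Put $Q_n=m_n/(1+a_n)$ and $\epsilon_n=a_n/(1+a_n)$, so that $\sum\epsilon_n\le M/2$. Let $Q$ be the law of the system when the center receives independent alarm times with laws $Q_1,\dots,Q_N$. We interpret $Q$ in two ways.

First, $Q_n\ge(1-\epsilon_n)\pi_n^\infty$. So $Q$ describes a system with no change, in which each sensor $n$ is independently placed in the compromised set $A$ with probability $\epsilon_n$ and then alarms at an independent random time. By \eqref{eq:chernoff},
\[
\eta:=P(|A|>M)\le e^{-M/6}\le1/(wK).
\]

Second, fix $j$ and merge all times after $\tau_j+w$ into one point. Then $m_n\ge\pi_n^{\tau_j}$. Indeed, $\pi_n^{\tau_j}=\pi_n^\infty$ on $[0,\tau_j]$, the inequality is built in on $U_j$, and the merged point has mass at least
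\[
\pi_n^\infty\big((\tau_j+w,\infty]\big)+r_{nj}=\pi_n^\infty\big((\tau_j,\infty]\big)=\pi_n^{\tau_j}\big((\tau_j,\infty]\big).
\]
So, up to time $\tau_j+w$, the law $Q$ also describes a true change at $\tau_j$, with a random compromised set distributed like $A$. Condition on that set and its alarm times, and apply \eqref{eq:markov} whenever the set has at most $M$ elements. This gives
\[
Q(T>\tau_j+w)\le(1-1/w)\,Q(T>\tau_j)+\eta .
\]
Iterating over $j$, we get $Q(T>t_0)\le e^{-J/w}+w\eta\le2/K$.

Return to the first interpretation. The ARL constraint and \eqref{eq:tail} yield
\[
(1-\eta)\gamma\le E_Q[T;|A|\le M]\le t_0+K\,Q(T>t_0)\le\gamma/4+2 .
\]
Since $\eta\le1/2$, this is false for large $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first show that
\begin{equation}\label{eq:key}
\beta_w\big(Ch^2e^{-y}\big)\ge\frac{e^{-x}}{Ch^2}.
\end{equation}
If $M<6\log(wK)$, then $M\le Ch$ and $N/k\le3M\le Ch$, so \eqref{eq:key} follows from \eqref{eq:noattack}.

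Otherwise, note that $(0,t_0]$ contains at least $\gamma/(8w)\ge J$ disjoint intervals of length $w$. Choose the $J$ of them in which the expected number of false alarms from the $N$ honest rules is smallest. By Lemma~\ref{lem:reverse}(b), the average $\bar r$ of the $NJ$ numbers $r_{nj}$ satisfies
\[
\bar r\le\frac{8w(4k+16\log K)}{\gamma N}\le Ch^2e^{-y}.
\]
The event $\{T_n\in U_j\}$ is a test based on the observations in $U_j$, with the earlier data acting as randomization. Hence $p_{nj}\le\beta_w(r_{nj})$. Lemma~\ref{lem:burst} and concavity give $M/2<2NJ\beta_w(\bar r)$. Since $J\le Ch^2$, this proves \eqref{eq:key}.

Put $x'=x+\log(Ch^2)$ and $y'=y-\log(Ch^2)$. By \eqref{eq:key} and \eqref{eq:holder},
\begin{equation}\label{eq:renyi}
w\Lambda(s)\ge(s-1)y'-sx',\qquad s>1.
\end{equation}
If $y'>x'$, take $s=\sqrt{y'}/(\sqrt{y'}-\sqrt{x'})$. In all cases we obtain $Iw\ge(\sqrt{y'}-\sqrt{x'})_+^2$. Finally, $\sqrt{y'}-\sqrt{x'}\ge\sqrt y-\sqrt x-C\sqrt{\log h}$ and $d\ge w-2$.
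\end{proof}

\subsection{A Fully Distributed Scheme That Attains the Bound}\label{sec:upper}

We replace the local CUSUM by a moving-window test. Given $r$ and $p$, let $w$ be the least positive integer with $\beta_w(r)\ge p$, and fix a test with size at most $r$ and power at least $p$. At each integer time $t\ge w$, every sensor applies this test to its observations in $(t-w,t]$. It alarms at the first rejection. The center acts at integer times, and there are two designs.

\emph{Sparse faults: $N\ge h^2M$.} Put
\[
L=\lceil12hM\rceil,\qquad r=h^{-2}e^{-\max(x,y)},\qquad p=16L/N.
\]
The center stops at $t$ if at least $2L$ alarms arrived in $(t-w,t]$, or if at least $N/2$ have arrived in total.

\emph{Dense faults: $N<h^2M$.} Put
\[
\lambda=h^{-1/3},\qquad r=\tfrac1{16}(k/N)^\lambda e^{-y},\qquad 1-p=h^{-1/\lambda}.
\]
Let $C_t$ be the number of alarms received by time $t$. At least $R_t=(N-M-C_t)^+$ honest sensors are then unspent. Put $\phi_t=(R_t/(N-M))^\lambda$ and $\phi_{-1}=1$. At time $t$ the center continues with probability $\phi_t/\phi_{t-1}$, and otherwise stops. Given the alarm times, the probability that $T>t$ is therefore $\phi_t$.

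\begin{thm}\label{thm:upper}
For $1\le M<N/2$ and $N\le\gamma^\kappa$, this scheme has $\ARL(T)\ge\gamma$ and $d(T)\le w+C$. Consequently,
\[
d^*(\gamma)=\frac2{\mu^2}\big(\sqrt y-\sqrt x\big)_+^2+O\big(h^{2/3}\sqrt{\log h}\big).
\]
\end{thm}

\begin{proof}
We first estimate $w$. Let $z(r)$ be the upper $r$-quantile of the standard normal law. Then $\beta_w(r)\ge p$ exactly when $\mu\sqrt w\ge z(r)-z(p)$. Moreover, $z(r)=\sqrt{2\log(1/r)}+O(1)$ uniformly for $r\le1/2$. For sparse faults, $p\le Che^{-x}\le1/2$, so
\[
z(r)-z(p)\le\sqrt2\,(\sqrt y-\sqrt x)_++C\sqrt{\log h}.
\]
For dense faults, $x\le2\log h$, $\log(1/r)\le y+Ch^{2/3}$ and $-\log(1-p)=h^{1/3}\log h$, so
\[
z(r)-z(p)=z(r)+z(1-p)\le\sqrt2\,(\sqrt y-\sqrt x)_++Ch^{1/6}\sqrt{\log h}.
\]
In both cases $w\le(2/\mu^2)(\sqrt y-\sqrt x)_+^2+Ch^{2/3}\sqrt{\log h}$. In particular, $w\le Ch$.

Next we bound the ARL. Without a change, each test rejects with probability at most $r$. For sparse faults, the number of honest alarms in a given window has mean at most $Nwr\le Mw/h^2\le L/2$. By \eqref{eq:chernoff}, it reaches $L$ with probability at most $\gamma^{-2}$. The number of honest alarms by time $2\gamma$ has mean at most $2\gamma Nr\le2N/h^2$, so it reaches $N/4$ with probability at most $8/h^2$. The attacker adds at most $M\le\min(L,N/4)$ alarms. Hence
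\[
P_\infty(T\le2\gamma)\le2/\gamma+8/h^2\le1/2
\]
under every attack, and $\ARL(T)\ge\gamma$.

For dense faults, let $H=k/(4Nr)$. The number of honest alarms by time $H$ has mean at most $k/4$, so with probability at least $1/2$ it is less than $k/2$. In that case $R_{\lfloor H\rfloor}>k/2$ under every attack, and $\phi_{\lfloor H\rfloor}\ge\frac12(k/N)^\lambda$. Thus $\ARL(T)\ge\frac14H(k/N)^\lambda=\gamma$.

Finally we bound the delay. Let $t\ge\tau$ be an integer, and condition on $\F_t$ with $T>t$. The tests of the honest sensors at time $t+w$ use only post-change data that are independent of $\F_t$. They reject independently, each with probability at least $p$. An unspent sensor whose test rejects must alarm in $(t,t+w]$.

For sparse faults, at least $N/2-M\ge N/4$ honest sensors are unspent. The number of rejections among them has mean at least $4L$. By \eqref{eq:chernoff}, $P_\tau(T>t+w\mid\F_t)\le e^{-L/2}\le1/h$.

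For dense faults, select $R_t\ge1$ unspent honest sensors, and let $X$ count those whose test at $t+w$ does not reject. Then $R_{t+w}\le X$, whatever the attacker does. By Jensen's inequality,
\[
P_\tau(T>t+w\mid\F_t)\le E_\tau\big[(X/R_t)^\lambda\mid\F_t\big]\le(1-p)^\lambda=1/h.
\]

In both designs, applying this bound at $t=\lceil\tau\rceil+jw$, $j\ge0$, gives $d(T)\le1+w/(1-1/h)\le w+C$. Theorem~\ref{thm:lower} completes the proof.
\end{proof}

\begin{rmk}\label{rmk:coins}
In the dense design, the attacker can provoke an early false alarm with substantial probability. The ARL constraint allows this; see \cite{Ramdas} for a discussion of that weakness of the criterion. The center's coins can be avoided when $N/k=\gamma^{o(1)}$. Take $r=e^{-y}/h$ and $1-p=k/(2Nh)$, and stop when $R_t\le k/2$. Markov's inequality gives $P_\infty(T\le2\gamma)\le4/h$ under every attack, and $P_\tau(T>t+w\mid\F_t)\le1/h$. The delay is again optimal to first order. So the first-order formula depends on this feature of the ARL at most when $M$ is extremely close to $N/2$.
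\end{rmk}

\subsection{A Scheme with Feedback}\label{sec:fb}

Now let the center broadcast, at integer times, messages computed from its coins and the alarms received. The sensors and the attacker hear them, and the local rules may use past broadcasts. Each sensor still transmits at most once. Let $d^*_{\rm fb}(\gamma)$ be the optimal delay in this class.

We use random committees, a standard device in Byzantine agreement \cite{Bracha}. Assume $M\le(\frac12-\delta)N$ for a fixed $\delta>0$, and for the moment $N\ge h^2$. Each sensor runs the moving-window rule with $r=1/(\gamma h)$ and $p=h/(\delta N)$; we call its test the \emph{long test}. Fix also a \emph{short test}, of integer length $v=O(\log h)$, with both error probabilities at most $h^{-2}$. Put $L=\lceil64h/\delta^2\rceil$, and divide time into blocks $((i-1)v,iv]$.

After each block in which an alarm arrived, the center holds an \emph{audit}. It draws $L$ distinct sensors uniformly at random and announces them. Each of them applies the short test to the next block. If the test rejects and the sensor is unspent, it alarms at the end of that block. The center then stops if more than $L/2$ of the chosen sensors have ever alarmed. It also stops at any integer time by which $N/2$ alarms have arrived.

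\begin{thm}\label{thm:fb}
If $1\le M\le(\frac12-\delta)N$ and $N\le\gamma^\kappa$, then
\[
d^*_{\rm fb}(\gamma)=\frac2{\mu^2}\big(\sqrt h-\sqrt{\log N}\big)_+^2+O\big(h^{2/3}\sqrt{\log h}\big),
\]
where the implied constant may depend on $\delta$. The lower bound holds even if no sensor can be compromised.
\end{thm}

\begin{proof}
Lemma~\ref{lem:count}, with no attack, remains true with feedback. In its proof, the conditioning also determines the broadcasts that the center would send if no alarm arrived after $\tau$. Define $r_n$ and $p_n$ by feeding these broadcasts to sensor $n$. The actual run agrees with this one until the first alarm after $\tau$, so the expressions for $q$ and $q'$ are unchanged. Thus \eqref{eq:noattack} holds. The last paragraph of the proof of Theorem~\ref{thm:lower}, with $(x,y)$ replaced by $(\log N,h)$, gives the lower bound.

If $N<h^2$, the upper bound follows from Theorem~\ref{thm:upper}. Otherwise we use the scheme above. The quantile calculation in the proof of Theorem~\ref{thm:upper} shows that $w$ is at most the stated expression. Below we use Hoeffding's inequality, which also holds for sampling without replacement \cite{Hoeffding}.

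Suppose there is no change. Let $B$ be the set of honest sensors whose long test rejects at some time up to $2\gamma$. Its mean size is at most $2N/h$. There are at most $N$ audits, so honest short tests reject at most $NL/h^2$ times in expectation. With probability $1-O(1/h)$, both counts are at most $\delta N/4$. On this event, fewer than $N/2$ alarms arrive by time $2\gamma$.

For an audit starting at $t\le2\gamma$, let $D_t$ be the union of $A$, $B$ and the set of sensors spent at $t$. The draw is independent of $D_t$, and $|D_t|\le(\frac12-\frac\delta2)N$ on the event just described. Given a set $D_t$ of at most this size, the committee contains $(\frac12-\frac\delta4)L$ or more of its members with probability at most $e^{-L\delta^2/8}\le\gamma^{-2}$. The short tests of $\delta L/4$ or more honest members reject with probability at most $e^{-L\delta^2/32}\le\gamma^{-2}$. If neither happens, the audit does not stop the center by time $2\gamma$. Summing over at most $2\gamma$ audits gives $P_\infty(T\le2\gamma)=O(1/h)$, so $\ARL(T)\ge\gamma$.

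Now let $t\ge\tau$ be an integer with $T>t$, and condition on $\F_t$. At least $\delta N$ honest sensors are unspent. One of them alarms in $(t,t+w]$, except with probability $(1-p)^{\delta N}\le1/\gamma$. This triggers an audit that uses post-change data and ends by time $t+w+2v$. By the same two estimates, except with probability $2\gamma^{-2}$, its committee has fewer than $(\frac12-\frac\delta4)L$ compromised members, and fewer than $\delta L/4$ honest members whose short test fails to reject. The center then stops. Hence $d(T)\le1+(w+2v)/(1-3/\gamma)\le w+2v+2$.
\end{proof}

\begin{rmk}
For $M=1$, Theorems~\ref{thm:upper} and~\ref{thm:fb} give the same first-order delay. For $M=N/3$ and $N=\gamma^a$ with $0<a<1$, feedback multiplies the delay by $(1-\sqrt a)^2$. Its first-order value therefore comes entirely from the faults. We have not determined the optimal delay with feedback when $M/N\to1/2$.
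\end{rmk}

\subsection{Networks of Fixed Size}\label{sec:fixed}

We return to schemes without feedback. In this subsection $N$ and $M$ are fixed, and constants may depend on them. Let $\sigma(\nu)$ be the first time $Z^{(1)}$ reaches $\nu$ under $P_0$. Let $\sigma_{j:m}(\nu)$ be the $j$-th smallest of $m$ independent copies of $\sigma(\nu)$, and $e_{j:m}$ the mean of the $j$-th smallest of $m$ independent standard normal variables. Then
\begin{equation}\label{eq:order}
E\sigma_{j:m}(\nu)=\frac{\nu+e_{j:m}\sqrt{2\nu}}{I}+O(1).
\end{equation}
Expansions of this type appear in \cite{BF}; here is a short proof. The inverse Gaussian distribution function of $\sigma(\nu)$ is $\Phi((It-\nu)/\sqrt{2It})$ plus a nonnegative term. The first part is the distribution function of
\[
\hat\sigma=\big(\nu+G^2+G\sqrt{G^2+2\nu}\big)/I,
\]
an increasing function of a standard normal variable $G$. The nonnegative term thus has integral $E\hat\sigma-E\sigma(\nu)=1/I$. The distribution function of an order statistic is an $m$-Lipschitz function of that of the sample, so replacing $\sigma(\nu)$ by $\hat\sigma$ changes the mean in \eqref{eq:order} by at most $m/I$. Finally, $|I\hat\sigma-\nu-G\sqrt{2\nu}|\le2G^2$.

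Our scheme keeps the local CUSUM rules of \cite{BL},
\[
T_n=\inf\Big\{t:\ Z^{(n)}_t-\inf_{s\le t}Z^{(n)}_s\ge\nu\Big\},
\]
and changes only the fusion rule. At each integer time, the center goes through the new alarms. It stops with probability $1-\epsilon$ at each of the first $M$ alarms, and always stops at the $(M+1)$-th. Since $e_{1:k+1}<e_{1:k}$, we can fix $\epsilon>0$ such that
\begin{equation}\label{eq:eps}
(1-\epsilon)e_{1:k+1}+\epsilon\,e_{N:N}\le e_{1:k}.
\end{equation}

\begin{thm}\label{thm:fixed}
For fixed $N$ and $M$ with $1\le M<N/2$,
\[
d^*(\gamma)=\frac2{\mu^2}\Big(\log\gamma+e_{1:N-2M}\sqrt{2\log\gamma}\Big)+O(1).
\]
The scheme above attains this with $\nu=\log\gamma+C$.
\end{thm}

\begin{proof}
Under $P_\infty$, the first of $m$ independent CUSUM alarms has mean $(1+o(1))e^\nu/(mI)$; see \cite{HZP} and the proof of the second-alarm theorem in \cite{BL}. Our center survives all alarms before the first honest one with probability at least $\epsilon^M$. Thus $\ARL(T)\ge(1+o(1))\epsilon^Me^\nu/(NI)\ge\gamma$ for a suitable $C$.

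For the delay, suppose that $T>\lceil\tau\rceil$ and that $f\le M$ alarms have arrived by that time. At least $N-M-f$ honest sensors are unspent, and their waiting times are bounded by independent copies of $\sigma(\nu)$. If $f=M$, the remaining mean delay is at most $E\sigma_{1:k}(\nu)+1$. If $f<M$, there are at least $k+1$ such sensors. The next alarm stops the center with probability $1-\epsilon$, and the center has certainly stopped once all of them have alarmed. The remaining mean delay is then at most
\[
(1-\epsilon)E\sigma_{1:k+1}(\nu)+\epsilon E\sigma_{N:N}(\nu)+1.
\]
The upper bound follows from \eqref{eq:order} and \eqref{eq:eps}.

For the lower bound, take any scheme with $\ARL(T)\ge\gamma$ and delay $d\le Ch$, and fix $A$ and $S$ as in Lemma~\ref{lem:reverse}(a). We average over the change point, as in the analysis of the Shiryaev--Roberts rule \cite{PT}. The sum $\Gamma=\sum_{\tau=0}^\infty\bar P_\infty(T>\tau)$ is at least $\gamma$, and it is finite by \eqref{eq:tail}. Define $P^*$ by drawing an integer $\tau$ with probability $\bar P_\infty(T>\tau)/\Gamma$ and then running $\bar P_\tau^S$ conditioned on $T>\tau$. Then $E^*(T-\tau)\le d$.

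Let $\zeta$ be the first time $t\geq\tau$ at which $\max_{n\in S}(Z^{(n)}_t-Z^{(n)}_\tau)$ reaches $h$. Under $P^*$, the difference $\zeta-\tau$ is distributed as $\sigma_{1:k}(h)$, and its second moment is $O(h^2)$. By \eqref{eq:order}, it suffices to prove $E^*(\zeta-T)^+\le C$. Let $\theta$ be the time of the first alarm from $S$ after $\tau$, and put $u=\sqrt\gamma$. We consider three events, which cover all cases.

\emph{The event $\{T>\tau+u\}$.} Its contribution is at most $E^*(\zeta-\tau)^2/u=o(1)$.

\emph{The event $\{T\le\tau+u,\ T<\theta\}$.} Couple $\bar P^S_\tau$ with $\bar P_\infty$ so that they differ only in the observations of $S$ after $\tau$. If the first run has $\tau<T\le\tau+u$ and $T<\theta$, then the second either stops in $(\tau,\tau+u]$ or has an alarm from $S$ in that interval. The second run has at most $k+1$ such times, and each lies in $(\tau,\tau+u]$ for at most $u+1$ integers $\tau$. So the event has $P^*$-probability at most $(k+1)(u+1)/\Gamma$. By the Cauchy--Schwarz inequality, its contribution is $o(1)$.

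\emph{The event $\{\theta\le T\}$.} By the strong Markov property at $\theta$, its contribution is at most
\begin{equation}\label{eq:deficit}
\frac1I\sum_{n\in S}E^*\big[(h-Z^{(n)}_{T_n}+Z^{(n)}_\tau)^+;\ \tau<T_n<\infty\big].
\end{equation}
Fix $n\in S$ and drop the superscript. With $j$ ranging over integers, put
\[
V_\tau=\sum_{\tau\le j<T_n}e^{Z_{T_n}-Z_j},\qquad Y_\tau=\sum_{j\ge\tau}e^{Z_\tau-Z_j}\ge1 .
\]
Then $h-Z_{T_n}+Z_\tau\le(h-\log V_\tau)+\log Y_\tau$. Since $E^*\sqrt{Y_\tau}\le\sum_{j\ge0}e^{-Ij/4}$, we have $E^*\log Y_\tau\le C$. For $c>0$, a change of measure for sensor $n$ gives
\[
\sum_{\tau}P_\tau(\tau<T_n<\infty,\ V_\tau\le c)
=E_\infty\Big[\sum_{\tau<T_n}e^{Z_{T_n}-Z_\tau}\mathbf 1_{\{V_\tau\le c\}};\ T_n<\infty\Big]\le c,
\]
because the inner sum is either zero or the largest $V_\tau$ not exceeding $c$. Taking $c=\gamma e^{-s}$ shows that
\[
P^*(\tau<T_n<\infty,\ h-\log V_\tau\ge s)\le e^{-s}.
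\]
Hence \eqref{eq:deficit} is bounded.
\end{proof}

\begin{rmk}\label{rmk:second}
The $(M+1)$-th alarm rule has ARL $\gamma$ for some $\nu=h+O(1)$. After any history its mean delay is at most $E\sigma_{M+1:N-M}(\nu)$. This is attained up to $O(1)$ when $\tau=0$ and the attacker is silent, because a CUSUM alarm precedes $\sigma(\nu)$ by less than $1/I$ on average. Its delay therefore exceeds $d^*(\gamma)$ by
\[
\frac2{\mu^2}\big(e_{M+1:N-M}-e_{1:N-2M}\big)\sqrt{2\log\gamma}+O(1).
\]
The coefficient is positive, since the $(M+1)$-th smallest of $M+k$ numbers is at least the minimum of any $k$ of them, and strictly larger with positive probability. As in Remark~\ref{rmk:coins}, our improvement uses the fact that only the mean time to false alarm is constrained.
\end{rmk}

\section{Discrete-time Model}\label{sec:disc}

Assume that $f_0\ne f_1$ are mutually absolutely continuous and that $\Lambda(s)=\log\int f_1^sf_0^{1-s}$ is finite for all $s>0$. For $a\ge0$ and $b>0$, define
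\[
\Psi(a,b)=\sup_{s>1}\frac{\big((s-1)b-sa\big)^+}{\Lambda(s)} .
\]
This inverts the strong converse exponent of hypothesis testing \cite{HK}. Since $\Lambda$ is convex with $\Lambda(1)=0$ and $\Lambda'(1)=I$, we have $\Psi(a,b)\le\Psi(0,b)=b/I$. Also $\Psi(a,b)=0$ for $a\ge b$. The function $\Psi$ is convex, hence continuous for $a,b>0$.

\begin{thm}\label{thm:disc}
Let $\gamma\to\infty$ with $1\le M<N/2$ and $N\le\gamma^\kappa$.

\emph{(a)} If $x/h\to a$ and $y/h\to b$, then $d^*(\gamma)/\log\gamma\to\Psi(a,b)$.

\emph{(b)} If $M\le(\frac12-\delta)N$ for a fixed $\delta>0$ and $\log N/h\to a$, then $d^*_{\rm fb}(\gamma)/\log\gamma\to\Psi(a,1)$.
\end{thm}

\begin{proof}
(a) The proof of \eqref{eq:renyi} used only the properties of $\beta_w$, the finiteness of $\Lambda(2)$ and the existence of likelihood ratios. It applies here with $t_0=\lfloor\gamma/4\rfloor$ and integer endpoints for all intervals. Dividing \eqref{eq:renyi} by $h$ and letting $\gamma\to\infty$, for each fixed $s$, gives the lower bound.

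The ARL and delay estimates in Theorem~\ref{thm:upper} hold in any model in which $w=O(h)$. It therefore suffices to fix $c>\Psi(a,b)$ and find a test on $w=\lceil ch\rceil$ observations with the size and power required in Section~\ref{sec:upper}.

Suppose $a=0$. Both designs require $r=\gamma^{-b-o(1)}$ and $1-p\ge\gamma^{-o(1)}$. Choose $\epsilon>0$ with $b+\epsilon<cI$, and reject when $Z_w\ge(b+\epsilon)h$. The size is at most $\gamma^{-b-\epsilon}$. By Chernoff's bound, the probability of a miss is at most a fixed negative power of $\gamma$. So this test suffices.

Suppose $a>0$, and put $b'=\max(a,b)$, so that $\Psi(a,b')=\Psi(a,b)$. The sparse design applies, with $r=\gamma^{-b'-o(1)}$ and $p=\gamma^{-a+o(1)}$. Choose $\epsilon\in(0,a)$ with $\Psi(a-\epsilon,b'+\epsilon)<c$, and let $\rho=(b'-a+2\epsilon)/c$. By the definition of $\Psi$,
\[
\ell:=\sup_{s\ge1}\{(s-1)\rho-\Lambda(s)\}\le(a-\epsilon)/c.
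\]
Under $P_0$, the cumulant generating function of $Z_1$ at $s-1$ is $\Lambda(s)$. Cram\'er's theorem for half-lines \cite[Corollary 2.2.19]{DZ} therefore gives
\[
P_0(Z_w\ge w\rho)=e^{-w\ell+o(w)}\ge\gamma^{-a+\epsilon-o(1)}\ge p.
\]
On this event, reject with probability $p/P_0(Z_w\ge w\rho)$, and otherwise accept. The power is $p$, and the size is at most $pe^{-w\rho}\le\gamma^{-b'-2\epsilon+o(1)}\le r$.

(b) The lower bound follows from \eqref{eq:noattack} and \eqref{eq:holder}, as in Theorem~\ref{thm:fb}. For the upper bound, use (a) when $N<h^2$ and the audit scheme otherwise. Its long test needs size $\gamma^{-1-o(1)}$ and power $\gamma^{-a+o(1)}\le1/2$, and is provided by the construction above with $b=1$. A short test of length $O(\log h)$ exists by Chernoff's bound.
\end{proof}

\section{Numerical Examples}\label{sec:num}

The values in this section are evaluations of the asymptotic formulas, not simulations. Table~\ref{tab} takes $N=\gamma^{1/4}$ and lists the limit of the optimal delay divided by $2\log\gamma/\mu^2$, the first-order delay of one trusted sensor. The same values hold in discrete time for a shift from $\mathcal N(0,1)$ to $\mathcal N(\mu,1)$, where $\Psi(a,b)=(\sqrt b-\sqrt a)_+^2/I$.

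\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
 & $M=1$ & $M=\sqrt N$ & $M=N/3$ & $M=(N-1)/2$\\
\hline
No feedback & $0.25$ & $0.418$ & $1$ & $1.25$\\
Feedback & $0.25$ & $0.25$ & $0.25$ & not determined\\
\hline
\end{tabular}
\medskip
\caption{Optimal one-shot delay relative to one trusted sensor, for $N=\gamma^{1/4}$.}\label{tab}
\end{table}

For a fixed network, take the parameters $N=9$, $M=1$ and $\mu=1$ of \cite{BL}. Here $e_{1:7}\approx-1.352$ and $e_{2:8}\approx-0.852$. Up to bounded terms and rounding of the coefficients, the second alarm has delay $2\log\gamma-2.41\sqrt{\log\gamma}$, while the optimal one-shot delay is $2\log\gamma-3.82\sqrt{\log\gamma}$. For $N=3$ the two expressions are $2\log\gamma+1.60\sqrt{\log\gamma}$ and $2\log\gamma$. With three sensors, the best one-shot scheme thus tolerates a Byzantine fault at a bounded cost in delay relative to one trusted sensor.

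\end{document}
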